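\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf Quantile Regression for Spatial Panels with Fixed Effects:
A Corrected Limit Theorem and a Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, Yan, Tian and Tang (2016) state that an instrumental variable quantile
regression estimator for spatial panels with individual and time effects has a
centred normal limit. As printed, their assumptions contradict one another.
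With the contradiction removed, the statement is false. We prove a corrected
theorem for the same estimator, with the same covariance matrix, under stronger
regularity conditions and an exogeneity condition. It holds for $T=O(N)$ and
contains an explicit bias, which vanishes when $T/N\to0$. The proof uses the
exchangeability of the units in place of an expansion of the estimated fixed
effects.
\end{abstract}

\section{Introduction}

Spatial panel models allow the outcome of a region to depend on those of its
neighbours while controlling for region and period effects. Lee and Yu (2010)
studied likelihood estimation of such models. For a single cross section, Su and
Yang (2011) adapted the instrumental variable quantile regression (IVQR) of
Chernozhukov and Hansen (2006) to spatial dependence. Dai {\it et al}.\ (2016),
hereafter DYTT, combined the two settings. Their main result, Theorem 2.2,
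asserts a centred normal limit at rate $\sqrt{NT}$ whenever $N,T\to\infty$.

The obstacle to such a result is the growing number of fixed effects. With
individual effects only, Kato {\it et al}.\ (2012) and Galvao {\it et al}.\
(2020) obtained centred limits when $N/T\to0$ fast enough. Chiang and Wu (2026)
and Arellano {\it et al}.\ (2026) derived the bias for larger $N$, the latter
also with instruments. The closest work is Chiang {\it et al}.\ (2026), who
treat both kinds of effects when $N\asymp T$. They bound the fitted effects
uniformly, approximate them by a projection of the scores, and finish by duality
and convexity. They allow heteroskedastic errors without moments, but need
independent units and exogenous regressors, so neither their theorem nor ours
contains the other. We know of no earlier complete proof for the spatial
estimator.

This paper does not prove the theorem of DYTT at its stated strength, because it
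is false. We show that it fails when $T/N$ has a positive finite limit, and that
the estimator can be inconsistent when the spatial lag among the regressors is
endogenous. We then prove a corrected version. Besides addressing these two
failures, it uses regularity conditions stronger than those of DYTT, which we do
not claim are necessary.

The proof needs neither an expansion of the fitted effects nor a uniform rate
for them. At the true parameter, the change in the score caused by fitting the
effects is an average of sums of terms, each of which changes sign when two
units are exchanged. It is therefore negligible. A change of variables carries
this conclusion to nearby parameters, and convexity does the rest. Combining
permutation symmetry with a change of measure is a classical device for rank
statistics (H\'ajek and \v{S}id\'ak, 1967; Jure\v{c}kov\'a, 1969). We apply it
to the regression rank scores of Gutenbrunner and Jure\v{c}kov\'a (1992), which
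the 2026 papers above also use. Our union bound over exact fits is the sample
compression argument of Littlestone and Warmuth (1986), and the final matrix
algebra is that of Chernozhukov and Hansen (2006).

Section 2 gives the model, the estimator and the results. Section 3 gives the
counterexamples, and Section 4 concludes. The proofs are in the Appendix.

\section{The spatial panel quantile model with individual and time effects}

Put $n=NT$. Variables are $N\times T$ arrays, on which $N\times N$ matrices act
from the left, and $x_i$ is the $i$th row of $x$. In inner products, norms and
design matrices, an array is treated as a vector in $\mathbb{R}^n$. The model is
\begin{equation}\label{model}
y=\rho_0Wy+X\beta_0+(\nu_i+\psi_t)_{i,t}+u,\qquad u=\lambda_0Mu+\varepsilon ,
\end{equation}
with i.i.d.\ errors $\varepsilon_{it}$. Let $\cS$ be the space of arrays of the
form $(\nu_i+\psi_t)_{i,t}$, and let $\cC$ be the orthogonal projection onto
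$\cS^\perp$, that is, double centring. We take $M$ to have constant row sums, as
a row-normalized matrix does. Then the dummy variables of DYTT span $\cS$, and
multiplying \eqref{model} by $I-\lambda_0M$ gives
\begin{equation}\label{red}
y=D\lambda_0+Z^*\alpha^*_0+a_0+\varepsilon,\qquad a_0\in\cS ,
\end{equation}
where $D=My$, $Z^*=[Wy,X,-MWy,-MX]$ and
$\alpha^*=(\rho,\beta,\lambda\rho,\lambda\beta)$. The proofs use only
\eqref{red}, and they allow $D$ to have several columns. Fix $\tau\in(0,1)$.
Moving a constant into $a_0$, we assume that the errors have $\tau$-quantile
zero.

\subsection{The IVQR estimator}

Let $\varphi(x)=\tau-I(x\le0)$ and $\rho_\tau(x)=x\varphi(x)$. For an array $e$
define
\[
R(e)=\sum_{i,t}\rho_\tau(e_{it}),\qquad Q(e)=\min_{a\in\cS}R(e-a).
\]
Let $E$ be the matrix of instruments, and put $\tilde X=[Z^*,E]$,
$\zeta=(\alpha^*,\gamma)$ and $\zeta_0=(\alpha_0^*,0)$. The estimator of DYTT is
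computed as follows.

Step 1: For each $\lambda$ in a finite grid in $\mathcal L$, let
$\hat\zeta(\lambda)=(\hat\alpha^*(\lambda),\hat\gamma(\lambda))$ be any
measurable minimizer of $Q(y-D\lambda-\tilde X\zeta)$ over
$\mathcal A\times\mathcal G$.

Step 2: Let $\hat\lambda$ minimize
$\hat\gamma(\lambda)^\top\hat A\hat\gamma(\lambda)$ over the grid.

Step 3: Put $\hat\theta=(\hat\lambda,\hat\alpha^*(\hat\lambda))$. It estimates
$\theta_0=(\lambda_0,\alpha_0^*)$.

\subsection{Asymptotic theory}

Throughout, $T\to\infty$ and $T=O(N)$. Call a nonrandom matrix \emph{regular} if
its absolute row and column sums are bounded uniformly in $N$ and $T$. Call an
array \emph{linear} if it equals $\bar h+G\varepsilon$, with $\bar h$ nonrandom
and uniformly bounded and $G$ regular. In \eqref{model}, $y$ and its spatial
lags are linear if $X,\nu,\psi$ are nonrandom and bounded and $W$, $M$,
$(I-\rho_0W)^{-1}$, $(I-\lambda_0M)^{-1}$ are regular. Our conditions are the
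following.

\textbf{B1} The errors have a fixed distribution function $F$ with $F(0)=\tau$,
and $\E|\varepsilon_{11}|^{2q}<\infty$ for some $q>2$. Their density $f$ is
positive and twice continuously differentiable, $f'$ is bounded, and
$(\log f)''$ is bounded below.

\textbf{B2} The sets $\mathcal L$ and $\mathcal A\times\mathcal G$ are compact
and convex, with $\lambda_0$ and $\zeta_0$ in their interiors. Every point of
$\mathcal L$ is within $o(n^{-1/2})$ of the grid, and $\hat A$ converges in
probability to a positive definite matrix $A$.

\textbf{B3} Put
$\bar Q(\lambda,\zeta)=\min_{a\in\cS}\E R(y-D\lambda-\tilde X\zeta-a)$. For each
$\epsilon>0$,
\[
\liminf\ \inf_{\lambda\in\mathcal L,\ |\lambda-\lambda_0|\ge\epsilon}\
\frac1n\Big[\min_{\alpha^*\in\mathcal A}\bar Q(\lambda,\alpha^*,0)
-\min_{\zeta\in\mathcal A\times\mathcal G}\bar Q(\lambda,\zeta)\Big]>0 .
\]

\textbf{B4} The following nonrandom limits in probability exist:
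\[
\bJ_\zeta=\lim\frac{f(0)}n\tilde X^\top\cC\tilde X,\quad
\bJ_\lambda=\lim\frac{f(0)}n\tilde X^\top\cC D,\quad
S=\lim\frac{\tau(1-\tau)}n\tilde X^\top\cC\tilde X .
\]
The matrix $\bJ_\zeta$ is invertible. Let $\bar\bJ_{\alpha^*}$ and
$\bar\bJ_\gamma$ be the row blocks of its inverse, and put
$H=\bar\bJ_\gamma^\top A\bar\bJ_\gamma$. The matrix
$\bJ_\lambda^\top H\bJ_\lambda$ is invertible.

\textbf{B5} The columns of $D$ and $\tilde X$ are linear. For some numbering of
the units, each column $\bar h+G\varepsilon$ of $\tilde X$ satisfies
$\sum_{i\le j}|G_{ij}|=O(1)$.

\medskip
Conditions B2 and B4 correspond to A2 and A4 of DYTT, whose density matrix is
$f(0)I$ for i.i.d.\ errors. Condition B3 is a version, uniform in $N$ and $T$,
of the identification they seek from A3. The second part of B5 is an exogeneity
condition. It holds for nonrandom regressors and instruments, and for spatial
lags on a directed acyclic network. It does not apply to $D$, which may be
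endogenous.

The remaining parts of B1 and B5 ask more than DYTT do. Moments of order above
four, bounded covariates and regular weights are conditions of the kind used by
Lee and Yu (2010). The bound on $(\log f)''$ holds for normal, logistic and
Student laws. Cauchy errors and the instrument $y_{i,t-1}$, both used in the
simulations of DYTT, are not covered.

For a linear array $h=\bar h+G\varepsilon$, write $G=P+\diag(g)$, where $P$ has
zero diagonal, and put
\[
h^\circ=\cC(\bar h+P\varepsilon),\qquad h^+=h^\circ+\diag(g)\varepsilon .
\]
Note that $h-h^+\in\cS$.

\begin{lem}\label{lem:main}
Assume B1, and let $h$ be linear with $\tr G=O(1)$. Let $\sigma_n$ be any random
element of $\{2^j/\sqrt n:j=0,1,\dots\}$ with $\sigma_n=o_p(1)$. Then
\[
Q(\varepsilon-\sigma_nh)-Q(\varepsilon)
=-\sigma_n\ip{h^+}{\varphi(\varepsilon)}
+\tfrac12f(0)\sigma_n^2\,\E\|h^\circ\|^2+o_p(n\sigma_n^2).
\]
\end{lem}

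\begin{thm}[Consistency]\label{th:1}
Under B1--B5, $\hat\theta\to\theta_0$ in probability.
\end{thm}

\begin{thm}[Asymptotic distribution]\label{th:2}
Assume B1--B5. Put $K=(\bJ_\lambda^\top H\bJ_\lambda)^{-1}\bJ_\lambda^\top H$,
$L=\bar\bJ_{\alpha^*}(I-\bJ_\lambda K)$ and $J=(K^\top,L^\top)$. Let
$\mathbf B_N$ be the vector whose entry for the column $\bar h+G\varepsilon$ of
$\tilde X$ is
$(\tr G-N^{-1}\mathbf 1^\top G\mathbf 1)\,\E\rho_\tau(\varepsilon_{11})$. Then
\[
\sqrt{NT}\,(\hat\theta-\theta_0)-\sqrt{T/N}\,J^\top\mathbf B_N
\stackrel d\longrightarrow N(0,J^\top SJ).
\]
In particular, the conclusion of DYTT holds if $T/N\to0$, or if $\tilde X$ is
nonrandom.
\end{thm}

\section{Illustration: why the original statement must change}

\paragraph{The printed assumptions.}
DYTT use the individual dummies $Z_1=\mathbf 1_T\otimes I_N$ together with their
spatial lags $(I_T\otimes M)Z_1=Z_1M$. These columns are linearly dependent.
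Hence the Jacobians in their A3 never have full rank, and the inverse in their
A4 does not exist. Read literally, their theorem is vacuous. We therefore delete
the redundant dummies, and read the moment function in A3 as the expected score
of the Step 1 regression.

\paragraph{A counterexample.}
Let $M$ be the cyclic shift, $(My)_{it}=y_{i-1,t}$, and let $W=M^2$. Take
$\tau=1/2$, standard normal errors, and all parameters and effects zero, so that
$y=\varepsilon$. Let $X$ consist of independent random signs, independent of the
errors; we argue conditionally on $X$. Use the instrument $E=My$, whose $(i,t)$
entry is independent of $\varepsilon_{it}$. Take $\mathcal L=[-\frac12,\frac12]$
and $\mathcal A\times\mathcal G=[-1,1]^5$.

The conditions of DYTT hold. The data are i.i.d.\ with a normal response, which
gives A1, A5 and their conditional quantile restriction, and A2 is clear. Since
$E=D$, the moment function in A3 is minus the gradient of a function with
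positive definite Hessian. It thus has a nonsingular Jacobian and maps a convex
parameter set homeomorphically onto its image, as A3 requires. With
$\iota=(0,0,0,0,1)^\top$, the law of large numbers gives
\[
\bJ_\zeta=f(0)I_5,\qquad \bJ_\lambda=f(0)\iota,\qquad S=\tfrac14I_5,\qquad
K=\iota^\top/f(0),
\]
so A4 and B4 hold.

Conditions B1 and B5 are immediate, and we take a grid as in B2. Here
$\E\rho_\tau(\varepsilon_{11})=f(0)=(2\pi)^{-1/2}$. Each residual is normal with
variance at least $1+(\lambda+\gamma)^2$, so
$\min_{\alpha^*}\bar Q(\lambda,\alpha^*,\gamma)=nf(0)\sqrt{1+(\lambda+\gamma)^2}$.
This gives B3. The last entry of $\mathbf B_N$ is $-f(0)$. If
$T/N\to c\in(0,\infty)$, Theorem \ref{th:2} yields
\[
\sqrt{NT}\,(\hat\lambda-\lambda_0)\stackrel d\longrightarrow N(-\sqrt c,\ \pi/2),
\]
whereas DYTT assert the limit $N(0,\pi/2)$. This is the bias of Nickell (1981),
with units and periods interchanged.

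\paragraph{An endogenous spatial lag.}
Step 1 treats $Wy$ as exogenous. Assume B1, B2 and the first part of B5, and let
$E$ be nonrandom. Suppose that $Wy=\bar h+G\varepsilon$ with
$\liminf N^{-1}\tr G>0$. For a nonnegative, symmetric, row-normalized $W$ with
$\lambda_0=0<\rho_0<1$, we have $\tr G\ge\rho_0\tr W^2$, so this covers the usual
contiguity matrix on a torus.

Put $\mu=\E\rho_\tau(\varepsilon_{11})$. Subtracting a nonrandom array cannot
lower the expected loss, so $\bar Q(\lambda_0,\alpha_0^*,\gamma)\ge n\mu$ for all
$\gamma$. On the other hand, the calculation leading to \eqref{mean} below gives
\[
\E R(\varepsilon-\sigma Wy)=n\mu(1-\sigma N^{-1}\tr G)+O(n\sigma^2),
\]
which is below $n\mu$ by a multiple of $n$ for small fixed $\sigma>0$. By the
uniform law \eqref{ulln}, $\hat\theta\to\theta_0$ would contradict the
minimization in Step 1. So the estimator is inconsistent, and some exogeneity
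condition on $Z^*$ is needed. In the pure spatial lag model ($M=0$) one can take
$D=Wy$, $Z^*=X$ and nonrandom instruments. Theorem \ref{th:2} then applies with
$\mathbf B_N=0$.

\section{Conclusion}

The limit theorem of DYTT is false as stated. Under B1--B5 it holds when
$T/N\to0$, and it holds after an explicit recentring when $T=O(N)$. The fixed
effects are handled by exchanging units rather than by expanding their
estimates. We have not treated heavier tails, heteroskedasticity, time-lagged
instruments, the case $T/N\to\infty$, or estimation of the effects themselves.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}

The positive constants $c$ and $C$ may change from line to line, and $N,T$ are
large. We use the inequalities of Hoeffding, Bernstein, McDiarmid and
Efron--Stein, the martingale central limit theorem, and two standard facts.

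(F1) A quantile regression on a $k$-dimensional space has a solution that fits
$k$ observations exactly and is determined by them (Koenker and Bassett, 1978).

(F2) If random convex functions on $\mathbb R^d$ converge pointwise in
probability to a finite nonrandom function, they converge uniformly on compact
sets in probability (Pollard, 1991).

\subsection*{1\quad Proof of Lemma \ref{lem:main}}

The function $Q$ is convex and invariant under shifts by $\cS$. For almost every
$e$ it has a gradient $s=\nabla Q(e)\in\cS^\perp$. Put $r=r(e)=s-\varphi(e)$.
Permuting the rows of $e$ permutes those of $r$. If $a$ attains $Q(e)$, then
$R(\cdot-a)\ge Q$ with equality at $e$, so $s$ is a subgradient of $R$ at $e-a$.
Hence $|r_{it}|\le1$, and $r_{it}\neq0$ only if $e_{it}$ lies between $0$ and
$a_{it}$, in which case $r_{it}$ and $a_{it}$ have opposite signs.

Let $\cH(e)=\cC(\bar h+Pe)+\diag(g)e$, so that $h^+=\cH(\varepsilon)$. The linear
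part $\cH_0$ of $\cH$ is a regular $n\times n$ matrix. Put
$|e_i|_q=(T^{-1}\sum_t|e_{it}|^q)^{1/q}$. Call row $i$ \emph{heavy} if
$|e_i|_q>C_0$, where the constant $C_0$ is chosen in Lemma \ref{lem:cv}. Let
$e^\sharp$ be $e$ with all other rows set to zero, and let
$\mathcal T_\eta=\{e:\|e^\sharp\|^2\le\eta^2N\}$ for $0<\eta\le1$. On this set
$\|e\|\le C\sqrt n$.

\begin{lem}[Symmetry]\label{lem:sym}
Let $e$ be distributed as $\varepsilon$. For $p\ge1$ put $z=p+N\log T$ and
$\kappa=(z/n)^{1/3}$. Then
\[
\big\|\,\|r\|\,\big\|_{L^p}\le C\sqrt n\,\kappa^c,\qquad
\big\|\ip{\cH(e)}{r}\,I(e\in\mathcal T_\eta)\big\|_{L^p}
\le C\sqrt{pn}\,(\kappa^c+\eta).
\]
\end{lem}

\textbf{Proof.} Say that a bound is \emph{likely} if it fails with probability
at most $C\exp(-p)$.

\emph{Step 1: pairing the units.} Put $\ddot r=\cC r$. Apply the identity
\[
\sum_{i<j}\ip{x_i-x_j}{x_i'-x_j'}
=m\sum_i\ip{x_i}{x_i'}-\Big\langle\sum_ix_i,\sum_ix_i'\Big\rangle ,
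\]
valid for $m$ indices, and use $\sum_i\ddot r_i=0$. This gives
\begin{align*}
\sum_{i<j}\ip{\bar h_i-\bar h_j}{\ddot r_i-\ddot r_j}&=N\ip{\bar h}{\ddot r},\\
\sum_{i<j}\sum_{l\ne i,j}(P_{il}-P_{jl})\ip{e_l}{\ddot r_i-\ddot r_j}
&=(N-1)\ip{Pe}{\ddot r}+\sum_{i,l}P_{il}\ip{e_l}{\ddot r_l},\\
\sum_{i<j}(g_i-g_j)\big(\ip{e_i}{r_i}-\ip{e_j}{r_j}\big)
&=N\sum_ig_i\ip{e_i}{r_i}-\ip er\tr G .
\end{align*}
Let $\pi$ be a uniformly random set of $\lfloor N/4\rfloor$ disjoint pairs of
rows, and call the other rows \emph{idle}. A given pair belongs to $\pi$ with
probability $1/(c_1N)$. It does so with a given third row idle with probability
$1/(c_2(N-1))$. Here $c_1$ and $c_2$ are bounded. For $\{i,j\}\in\pi$, let
$v_{ij}\in\mathbb R^T$ be
\[
c_1(\bar h_i-\bar h_j)+c_2\sum_{l\text{ idle}}(P_{il}-P_{jl})e_l
\]
minus its average over $t$, and put
\[
u_{ij}=\ip{v_{ij}}{r_i-r_j}+c_1(g_i-g_j)\big(\ip{e_i}{r_i}-\ip{e_j}{r_j}\big).
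\]
The three identities show that
\begin{equation}\label{avg}
\ip{\cH(e)}r=\E_\pi\sum_{\{i,j\}\in\pi}u_{ij}+O(\|e\|\,\|r\|/N).
\end{equation}
On $\mathcal T_\eta$ the error is $O(\|r\|)$, since $T=O(N)$.

From now on fix $\pi$. Exchanging the rows of one pair preserves the law of $e$,
reverses the sign of that pair's $u_{ij}$, and leaves the other terms unchanged.
So the terms may be given independent random signs. By Hoeffding's inequality,
or by Cauchy--Schwarz when $p>N$, it is likely that
\begin{equation}\label{signs}
\Big|\sum u_{ij}\Big|\le\sqrt{2\min(p,N)}\;\|u\| .
\end{equation}
The same holds for each piece into which we split $u$ below, because each piece
has the same behaviour under exchanges. We assume $\kappa\le1$ until Step 4.

\emph{Step 2: crude bounds.} By (F1), some minimizer $a$ interpolates $e$ on a
set $\mathcal B$ of $N+T-1$ cells that determines it. There are at most
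$(3T)^{N+T}\le\exp(Cz)$ candidates for $\mathcal B$. Fix one, let $a$ be its
interpolant, put $b=F(a)-\tau$ entrywise, and condition on the errors in
$\mathcal B$. Off $\mathcal B$, each of the arrays $\varphi(e-a)+b$ and
$\varphi(e-a)-\varphi(e)+b$ has independent, centred, bounded entries. Those of
the second have variances at most $|b_{it}|$. For the optimal candidate, these
arrays almost surely equal $s+b$ and $r+b$ off $\mathcal B$.

Apply the inequalities of Hoeffding and Bernstein, bound the cells in
$\mathcal B$ trivially, and take a union bound. It is likely that
\begin{equation}\label{crude}
\begin{split}
|\ip v{s+b}|+|\ip v{r+b}|&\le C\sqrt z\,\|v\|,\\
|\ip v{r+b}|&\le C\|v\|_\infty\big(\sqrt{z\|b\|_1}+z\big),
\end{split}
\end{equation}
simultaneously for any given $\exp(Cz)$ test arrays $v$. A test array may depend
on $\mathcal B$ and the errors in it. It may also depend on the idle rows if it
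vanishes on them, since we can condition on those too.

Write $a_{it}=\nu_i-\psi_t$, with $0$ a median of the $\psi_t$, and let $[x]$
denote $x$ clipped to $[-1,1]$. The array $w_{it}=[\nu_i]-[\psi_t]$ belongs to
$\cS$, lies between $0$ and $a$, and is bounded by $2$. Hence $\ip ws=0$ and
$w_{it}b_{it}\ge cw_{it}^2$. Taking $v=w$ in \eqref{crude} gives
$\|w\|^2\le Cz$. In each row, $|w_{it}|\ge|[\nu_i]|$ for at least half of the
periods. So $T\sum_i[\nu_i]^2\le Cz$, and then $N\sum_t[\psi_t]^2\le Cz$. With
$m_{it}=|[\nu_i]|+|[\psi_t]|$ we therefore have
\[
\|m\|^2\le Cz,\qquad |b|\le C|[a]|\le Cm,\qquad |b-f(0)w|\le Cm^2 .
\]
The last bound is Taylor's formula when nothing is clipped, and is trivial
otherwise. In particular $\|b\|_1\le C\sqrt{nz}$. Since $z=n\kappa^3$ and
$w\in\cS$, \eqref{crude} now gives
\begin{equation}\label{perp}
|\ip vr|\le C\min\big(\sqrt z\,\|v\|,\ n\kappa^{9/4}\|v\|_\infty\big)
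\quad\text{for test arrays }v\in\cS^\perp .
\end{equation}
Taking $v=\operatorname{sign}(a)$ and $v=[a]$ in \eqref{crude} gives
\begin{equation}\label{size}
\|r\|^2\le\|r\|_1\le Cn\kappa^{3/2},\qquad
\sum_{i,t}|[a_{it}]r_{it}|\le Cn\kappa^{9/4}.
\end{equation}

\emph{Step 3: the sum over pairs.} Put $\ell=\kappa^{-1/20}$. Split
$e=e^\sharp+e^\natural+e^\flat$, where $e^\natural$ holds the entries of
non-heavy rows that exceed $\ell$ in absolute value. Split
$u=u^\sharp+u^\natural+u^\flat$ accordingly, leaving $r$ unchanged and assigning
$\bar h$ to $u^\flat$.

(a) On $\mathcal T_\eta$ we have
$\|u^\sharp\|\le C\sqrt T\|e^\sharp\|\le C\eta\sqrt n$. By \eqref{signs}, this
piece likely contributes at most $C\eta\sqrt{pn}$.

(b) The rows of $e^\natural$, and hence the vectors $v_{ij}^\natural$, have
squared norms at most $CT\ell^{2-q}$. We claim that
$\|u^\natural\|^2\le CzT\ell^{2-q}$ is likely. For the terms
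$\ip{v^\natural_{ij}}{r_i-r_j}$, apply \eqref{perp} to the arrays whose rows $i$
and $j$ are $x_{ij}v^\natural_{ij}$ and $-x_{ij}v^\natural_{ij}$. Here $(x_{ij})$
runs over a $\frac12$-net of the unit sphere with at most $5^N$ points. For the
terms $\ip{e^\natural_i}{r_i}$, note that $e^\natural_{it}r_{it}\ne0$ forces
$m_{it}\ge1$. This happens in at most $Cz$ cells, and Cauchy--Schwarz proves the
claim.

If $p\ge N\log T$, then $\min(p,N)z\le2pN$. Otherwise
$\min(p,N)z\le2pN\log T$ and $\kappa^3\le2T^{-1}\log T$, so that $\log T$ is
dominated by every negative power of $\kappa$. In both cases \eqref{signs} bounds
the contribution by $C\sqrt{pn}\,\kappa^c$.

(c) It is likely that $\|u^\flat\|_1\le C\ell n\kappa^{9/4}$. For the terms
involving $v^\flat_{ij}$, use \eqref{perp} as in (b), with $x_{ij}=\pm1$. For the
others, use \eqref{size} and
$|e^\flat_{it}r_{it}|\le\ell|[a_{it}]r_{it}|$. If $p\ge N\log T$, this bound is
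already at most $C\ell\sqrt{pn}\,\kappa^{3/4}$.

Suppose then that $p<N\log T$. We have
$\sum_tr_{it}=-\sum_t\varphi(e_{it})$. If $\nu_i\ge0$, then $r_{it}>0$ forces
$|e_{it}|\le|\psi_t|$; if $\nu_i<0$, then $r_{it}<0$ forces the same. By Step 2,
at most $Cz/(N\kappa^2)=C\kappa T$ periods have $|\psi_t|>\kappa$. Therefore
\[
\|r_i\|_1\le\Big|\sum_t\varphi(e_{it})\Big|+2\#\{t:|e_{it}|\le|\psi_t|\}
\le C\kappa T+Y_i ,
\]
where
\[
Y_i=\Big(\Big|\sum_t\varphi(e_{it})\Big|
+2\#\{t:|e_{it}|\le\kappa\}-C'\kappa T\Big)_+ .
\]
The $Y_i$ are independent. For a large constant $C'$, Hoeffding's lemma gives
$\E\exp(\kappa Y_i)\le3$.

Since $|u^\flat_{ij}|\le C\ell(\|r_i\|_1+\|r_j\|_1)$, let $u''_{ij}$ be
$u^\flat_{ij}$ clipped at $\pm C\ell(Y_i+Y_j)$, and put $u'=u^\flat-u''$. It is
likely that
\[
\|u'\|^2\le\|u'\|_\infty\|u^\flat\|_1\le C\ell^2nT\kappa^{13/4}
\le C\ell^2n\kappa^{1/5},
\]
because $T\kappa^3\le2\log T$. So $u'$ contributes at most
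$C\ell\sqrt{pn}\,\kappa^{1/10}$, by \eqref{signs}. For $u''$, take
$x=c\kappa\ell^{-1}\sqrt{p/z}$ with $c$ small. The random signs give
\[
\E\exp\Big(\pm x\sum u''_{ij}\Big)
\le\prod_{\{i,j\}\in\pi}\E\cosh\big(C\ell x(Y_i+Y_j)\big)
\le\exp(CNp/z)\le\exp(Cp).
\]
So $u''$ likely contributes at most $Cp/x\le C\ell\sqrt{pn\kappa}$.

\emph{Step 4: moments.} We have shown that the bounds
\[
\|r\|\le C\sqrt n\,\kappa^c,\qquad
\Big|\sum u_{ij}\Big|\,I(e\in\mathcal T_\eta)\le C\sqrt{pn}\,(\kappa^c+\eta)
\]
are likely, with $c\le1$. When $\kappa>1$ we have $p>n/2$, and they hold
trivially. Replacing $p$ by $xp$, with $x\ge1$, multiplies each right side by at
most $x$. So each is exceeded by a factor $x$ with probability at most
$C\exp(-xp)$. Integrating gives the same bounds in $L^p$. Minkowski's inequality
in \eqref{avg} completes the proof. $\square$

\medskip
Put $e_\sigma=\varepsilon-\sigma h^+$, and fix $\sigma_0\in(0,1)$ so that
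$\sigma_0\cH_0$ has operator norm at most $\frac12$.

\begin{lem}[Change of variables]\label{lem:cv}
There are a constant $C_0$ and a sequence $\eta_n\to0$ with the following
property. For each $\epsilon>0$ there are a constant $C_1$ and events
$\mathcal E_n$, of probability eventually at least $1-\epsilon$, such that for
all $0\le\sigma\le\sigma_0$:

(i) on $\mathcal E_n$, $\|h^+\|^2\le C_1n$ and $e_\sigma\in\mathcal T_{\eta_n}$;

(ii) $\E[\Psi(e_\sigma)I(\mathcal E_n)]\le\exp\{C_1(1+n\sigma^2)\}\,
\E\Psi(\varepsilon)$ for every measurable $\Psi\ge0$.
\end{lem}

\textbf{Proof.} Clearly $\|h^+\|^2=O_p(n)$. Put
$V_j=|\varepsilon_j|_q^q-\E|\varepsilon_{11}|^q$ and
$\chi_j=|\varepsilon_j|_qI(V_j>1)$, so that $\chi_j\le CV_jI(V_j>1)$. The
variables $TV_j^2$ are uniformly integrable, by the central limit theorem and
their constant mean. Hence $\E\chi_j^2=o(1/T)$. The triangle inequality gives a
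constant $C_0$ and a regular nonnegative matrix $\Gamma$ with
$|(e_\sigma)_i|_q\le C_0/2+(\Gamma\chi)_i$ for all $i$ and $\sigma$. A heavy row
thus has $|(e_\sigma)_i|_q\le2(\Gamma\chi)_i$. So
$\sup_\sigma\|e_\sigma^\sharp\|^2\le4T\|\Gamma\chi\|^2=o_p(N)$, which gives (i).

For $|\sigma|\le\sigma_0$ let
\[
\Phi(\sigma)=\sum_{i,t}\log\frac{f((e_\sigma)_{it})}{f(\varepsilon_{it})}
+\log\det(I-\sigma\cH_0).
\]
Changing variables gives
$\E[\Psi(e_\sigma)\exp\Phi(\sigma)]=\E\Psi(\varepsilon)$. Taking $\Psi=1$ shows
that $\Phi(\pm n^{-1/2})$ is bounded above in probability. Also $\Phi(0)=0$ and,
by B1, $\Phi''\ge-C(\|h^+\|^2+n)$. Taylor's formula at $\pm n^{-1/2}$ now gives
$\Phi'(0)=O_p(\sqrt n)$. A second application gives
$\Phi(\sigma)\ge-C_1(1+n\sigma^2)$ for all $\sigma$, on an event of probability
at least $1-\epsilon/2$. This gives (ii). $\square$

\medskip
\textbf{Proof of Lemma \ref{lem:main}.} Choose nonrandom $\bar\sigma_n\to0$ with
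$\Pr(\sigma_n>\bar\sigma_n)\to0$. Let $\sigma=2^j/\sqrt n\le\bar\sigma_n$ be
nonrandom, and put $p=n\sigma^2=4^j$. All $o(1)$ terms below are uniform in $j$.
With $\Delta=R-Q$ we have
$Q(\varepsilon-\sigma h)=R(e_\sigma)-\Delta(e_\sigma)$, and we treat the two
terms in turn.

The function $\Delta$ is Lipschitz, with gradient $-r$ almost everywhere, and
each $e_x$ has a density. Moreover $h^+=\cH(e_x)+x\cH_0h^+$. So, almost surely,
\[
\Delta(e_\sigma)-\Delta(\varepsilon)
=\int_0^\sigma\ip{\cH(e_x)+x\cH_0h^+}{r(e_x)}\,dx .
\]
For $x\le\sigma$, Lemma \ref{lem:cv}(ii) gives
$\|\Psi(e_x)I(\mathcal E_n)\|_{L^p}\le\exp(2C_1)\|\Psi(\varepsilon)\|_{L^p}$.
Apply this to the two bounds of Lemma \ref{lem:sym}, in which now
$\sqrt{pn}=n\sigma$ and $\kappa^3=\sigma^2+T^{-1}\log T=o(1)$. Together with
Lemma \ref{lem:cv}(i), this yields
\[
\big\|(\Delta(e_\sigma)-\Delta(\varepsilon))I(\mathcal E_n)\big\|_{L^p}
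=o(n\sigma^2).
\]
By Markov's inequality, the probability that $\mathcal E_n$ occurs and the
increment exceeds a fixed multiple of $n\sigma^2$ in absolute value is at most
$o(1)^{4^j}$. Summing over $j$ gives
$\Delta(e_{\sigma_n})-\Delta(\varepsilon)=o_p(n\sigma_n^2)$.

For $R$, index the cells by $k$. The identity of Knight (1998) gives
\begin{gather*}
U:=R(e_\sigma)-R(\varepsilon)+\sigma\ip{h^+}{\varphi(\varepsilon)}
=\sum_k\varrho(\varepsilon_k,\sigma h_k^+),\\
\varrho(x,x')=\int_0^{x'}\{I(x\le v)-I(x\le0)\}\,dv .
\end{gather*}
Write $h_k^+=g_k'\varepsilon_k+\tilde h_k$, with $\tilde h_k$ independent of
$\varepsilon_k$. The coefficient of $\varepsilon_k$ in $h_k^\circ$ is $O(1/N)$,
so $\E\tilde h_k^2=\E(h_k^\circ)^2+O(1/N)$. Also
\[
\varrho(\varepsilon_k,\sigma h_k^+)=(1-\sigma g_k')\,
\varrho\big(\varepsilon_k,\sigma\tilde h_k/(1-\sigma g_k')\big),
\]
and $\E\varrho(\varepsilon_k,x)=\frac12f(0)x^2+O(|x|^3)$ for nonrandom $x$.
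Therefore
\begin{equation}\label{mean}
\E U=\tfrac12f(0)\sigma^2\E\|h^\circ\|^2+O(n\sigma^3+T\sigma^2).
\end{equation}

The $k$th term of $U$ vanishes unless $|\varepsilon_k|\le\sigma|h_k^+|$. That
event has probability at most
$\Pr(|\varepsilon_k|\le\sigma^{1/2})+\Pr(|h_k^+|>\sigma^{-1/2})\le C\sigma^{1/2}$.
Resample one error $\varepsilon_l$. Since $\varrho$ is $1$-Lipschitz in its second
argument and fourth moments are bounded, Cauchy--Schwarz shows that the $k$th
term changes by at most $C\sigma^{9/8}(|(\cH_0)_{kl}|+I(k=l))$ in $L^2$. The
Efron--Stein inequality gives $\operatorname{Var}U\le Cn\sigma^{9/4}$. Hence
\[
\Pr(|U-\E U|>\epsilon n\sigma^2)\le C\epsilon^{-2}\bar\sigma_n^{1/4}4^{-j}.
\]
Summing over $j$ and using \eqref{mean} proves the lemma. $\square$

\subsection*{2\quad Proof of Theorem \ref{th:1}}

\emph{Expansion of Step 1.} Let $\tilde X^+$ have the columns $x^+$, where $x$
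runs over the columns of $\tilde X$, and put
$\xi_n=n^{-1/2}(\tilde X^+)^\top\varphi(\varepsilon)$. We first show that
\begin{equation}\label{clt}
\xi_n-\sqrt{T/N}\,\mathbf B_N\stackrel d\longrightarrow N(0,S).
\end{equation}
Let $x=\tilde Xv=\bar h+G\varepsilon$ for a fixed vector $v$. Let $G_-$ be the
strictly lower triangular part of $G$, and put
$\varepsilon^c=\varepsilon-\E\varepsilon$. Then
\[
x^+=x^-+\Xi\varepsilon^c+\diag(g)\E\varepsilon,\qquad
x^-=\cC\bar h+G_-\varepsilon^c,\qquad \Xi=(G-G_-)-(I-\cC)P .
\]
By B5, and since $I-\cC$ has rank $N+T-1$, the $n\times n$ matrix $\Xi$ has
squared Frobenius norm $O(N)$. Its trace is
$T\tr G-(T-1)N^{-1}\mathbf 1^\top P\mathbf 1$. Also $\sum_ig_i^2=O(1)$. Computing
means and variances gives
\[
\ip{x^+-x^-}{\varphi(\varepsilon)}=Tv^\top\mathbf B_N+O_p(\sqrt N),\qquad
\|x^--\cC x\|^2=O_p(N).
\]
With the cells ordered by unit, the products $x^-_{it}\varphi(\varepsilon_{it})$
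are martingale differences with bounded fourth moments. Their conditional
variances sum to $\tau(1-\tau)\|x^-\|^2=nv^\top Sv+o_p(n)$. The martingale
central limit theorem gives \eqref{clt}. In particular $\xi_n=O_p(1)$.

Next let $\lambda_n$ be any random grid point with
$\lambda_n-\lambda_0=o_p(1)$, and put $\delta=\sqrt n(\lambda_n-\lambda_0)$. We
claim that
\begin{equation}\label{lin}
\sqrt n\,(\hat\zeta(\lambda_n)-\zeta_0)
=\bJ_\zeta^{-1}(\xi_n-\bJ_\lambda\delta)+o_p(1+|\delta|).
\end{equation}
It suffices to prove this for the unconstrained minimizers, since these then lie
in $\mathcal A\times\mathcal G$ with probability tending to one.

Subtract from each column of $D$ the multiple of $\varepsilon$ that makes its
matrix $G$ traceless, and call the result $D'$. This does not change the arrays
$h^\circ$. As $Q$ is positively homogeneous, the Step 1 criterion equals
\[
\mu_nQ\big(\varepsilon-D'(\lambda_n-\lambda_0)/\mu_n
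-\tilde X(\zeta-\zeta_0)/\mu_n\big),
\]
where $\mu_n=1+o_p(1)$ does not depend on $\zeta$. Let $\sigma_n$ be the smallest
number $2^j/\sqrt n$, $j\ge0$, that is at least $|\lambda_n-\lambda_0|/\mu_n$. For
$v=(v_1,v_2)$ put $h_v=D'v_1+\tilde Xv_2$. Pass to a subsequence along which the
quadratic forms $n^{-1}f(0)\E\|h_v^\circ\|^2$ converge to some $v^\top\Sigma v$.
By Lemma \ref{lem:main} and (F2),
\[
\frac{Q(\varepsilon-\sigma_nh_v)-Q(\varepsilon)
+\sigma_n\ip{h_v^+}{\varphi(\varepsilon)}}{n\sigma_n^2}
\longrightarrow\tfrac12v^\top\Sigma v
\]
in probability, uniformly on compact sets.

To identify $\Sigma$, let $x$ be a column of $\tilde X$ and $h$ a column of
$[D,\tilde X]$. By B5, $\E\|\cC x-x^\circ\|^2=O(T)$. Moreover
$\E\ip{x^\circ}{h^+-h^\circ}=O(T)$, because $\E(h^+-h^\circ)\in\cS$ and each entry
of $x^\circ$ has coefficient $O(1/N)$ on its own error. Thus
$\E\ip{x^\circ}{h^\circ}=\E\ip{\cC x}{\cC h}+o(n)$. The limits in B4 are also
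limits of expectations, by uniform integrability. So $\Sigma_{22}=\bJ_\zeta$ and
$\Sigma_{21}=\bJ_\lambda$.

Now set $v_1=(\lambda_n-\lambda_0)/(\mu_n\sigma_n)$, so that $|v_1|\le1$. Up to a
term free of $v_2$, the rescaled criterion is
\[
\tfrac12v_2^\top\bJ_\zeta v_2
+v_2^\top\Big(\bJ_\lambda v_1-\frac{\xi_n}{\sqrt n\,\sigma_n}\Big)+o_p(1),
\]
uniformly on compact sets. The quadratic has an $O_p(1)$ minimizer. By convexity,
every minimizer of the criterion is within $o_p(1)$ of it. Multiplying by
$\mu_n\sqrt n\,\sigma_n=O_p(1+|\delta|)$ gives \eqref{lin}. The conclusion does
not depend on the subsequence.

\emph{A uniform law.} Under B1, B2 and the first part of B5,
\begin{equation}\label{ulln}
\sup_{\lambda,\zeta}\big|Q(y-D\lambda-\tilde X\zeta)-\bar Q(\lambda,\zeta)\big|
=o_p(n).
\end{equation}
Both functions are Lipschitz with constant $O_p(n)$, so we may fix
$(\lambda,\zeta)$. Modulo $\cS$, the residual is then a linear array $e$. Since
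$R$ is comparable to $\|\cdot\|_1$, the minimizers of $R(e-a)$ and of
$\E R(e-a)$ lie in $\{a\in\cS:\|a\|_1\le Cn\}$ with probability tending to one.
This ball has an $\epsilon n$-net in $\|\cdot\|_1$ with at most
$(3C/\epsilon)^{N+T}=\exp(o(n))$ points. Clip the errors at a large constant.
With probability tending to one, this changes $R(e-a)$ and its mean by at most
$\epsilon n$ for all $a$. After clipping, McDiarmid's inequality bounds the
probability of a deviation $\epsilon n$ at each point of the net by
$2\exp(-cn)$. This proves \eqref{ulln}.

\emph{Consistency.} Applying \eqref{lin} to the grid point nearest $\lambda_0$
and using Step 2 gives $\hat\gamma(\hat\lambda)=o_p(1)$. So setting $\gamma=0$ in
the Step 1 solution at $\hat\lambda$ raises the criterion by only $o_p(n)$. By
\eqref{ulln}, the bracket in B3 is $o_p(n)$ at $\hat\lambda$. Hence
$\hat\lambda\to\lambda_0$ in probability, and \eqref{lin} gives
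$\hat\alpha^*(\hat\lambda)\to\alpha_0^*$. $\square$

\subsection*{3\quad Proof of Theorem \ref{th:2}}

Put $\hat\delta=\sqrt n(\hat\lambda-\lambda_0)$ and
$\phi(\delta)=|A^{1/2}\bar\bJ_\gamma(\xi_n-\bJ_\lambda\delta)|$. By least squares,
\begin{equation}\label{pyth}
\phi(\delta)^2=\phi(K\xi_n)^2
+(\delta-K\xi_n)^\top\bJ_\lambda^\top H\bJ_\lambda(\delta-K\xi_n).
\end{equation}
Apply \eqref{lin} to $\hat\lambda$ and to the grid point nearest
$\lambda_0+K\xi_n/\sqrt n$. Step 2 then gives
\[
\phi(\hat\delta)\le\phi(K\xi_n)+o_p(1+|\hat\delta|).
\]
By \eqref{pyth} and B4, this yields first $\hat\delta=O_p(1)$ and then
$\hat\delta=K\xi_n+o_p(1)$. Substituting in \eqref{lin} gives
$\sqrt n(\hat\alpha^*(\hat\lambda)-\alpha_0^*)=L\xi_n+o_p(1)$. Thus
\[
\sqrt n\,(\hat\theta-\theta_0)=J^\top\xi_n+o_p(1),
\]
and \eqref{clt} completes the proof. $\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

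Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large
panels with fixed effects. arXiv:2610.38665.

Chernozhukov, V. and Hansen, C. (2006). Instrumental quantile regression
inference for structural and treatment effect models. {\it J. Econometrics} 132,
491--525.

Chiang, H. D., Galvao, A. F., Wei, C.-M. and Wu, W. B. (2026). Two-way
fixed-effects panel quantile regression. arXiv:2611.35144.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel
quantile regression. arXiv:2610.36443.

Dai, X., Yan, Z., Tian, M. and Tang, M. (2016). Quantile regression for general
spatial panel data models with fixed effects. arXiv:1608.01736, version of August
2016.

Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic
normality of quantile regression with fixed effects. {\it J. Econometrics} 218,
178--215.

Gutenbrunner, C. and Jure\v{c}kov\'a, J. (1992). Regression rank scores and
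regression quantiles. {\it Ann. Statist.} 20, 305--330.

H\'ajek, J. and \v{S}id\'ak, Z. (1967). {\it Theory of Rank Tests}. Academic
Press.

Jure\v{c}kov\'a, J. (1969). Asymptotic linearity of a rank statistic in
regression parameter. {\it Ann. Math. Statist.} 40, 1889--1900.

Kato, K., Galvao, A. F. and Montes-Rojas, G. V. (2012). Asymptotics for panel
quantile regression models with individual effects. {\it J. Econometrics} 170,
76--91.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under
general conditions. {\it Ann. Statist.} 26, 755--770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. {\it Econometrica} 46,
33--50.

Lee, L.-F. and Yu, J. (2010). Estimation of spatial autoregressive panel data
models with fixed effects. {\it J. Econometrics} 154, 165--185.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and
learnability. Technical report, University of California, Santa Cruz.

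Nickell, S. (1981). Biases in dynamic models with fixed effects.
{\it Econometrica} 49, 1417--1426.

Pollard, D. (1991). Asymptotics for least absolute deviation regression
estimators. {\it Econometric Theory} 7, 186--199.

Su, L. and Yang, Z. (2011). Instrumental variable quantile estimation of spatial
autoregressive models. Working paper, Singapore Management University.
\par}

\end{document}
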